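# The Minimum Neighborhood Size for Byzantine-Resilient Distributed Hypothesis Testing With Periodic Two-Way Network Topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider mobile agents that try to learn a common hypothesis while, at each time step, up to $f$ neighbors of every non-compromised agent may be Byzantine. Wu, Carr, Bharadwaj, Xu, and Topcu proposed one algorithm that waits for $2f+1$ informed neighbors at the same instant and another that collects them over time. We determine how far any algorithm can trade simultaneous neighbors for time.

We assume two-way links, positive likelihoods, no signatures, a compromised set that is not tied to the hypothesis, and a known schedule of period $p$ that compromised agents cannot alter. For $2\le p\le 2^f$ and large $f$, the smallest neighborhood size that lets an agent learn what it cannot sense is $2f-\Theta(\sqrt{f\log p})$. The lower bound holds for every algorithm and every team size. For $p\ge4$, the matching schedule lets arbitrarily many agents learn from $O(f)$ informed ones.

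For each neighborhood size from $f+1$ to $2f$, we also find the shortest period up to a factor polynomial in $f$. In a planar gridworld with equal square ranges and no speed limit, the saving below $2f$ is only $\sqrt p$, up to powers of $\log f$, for periods between order $\log f$ and $f$. A five-agent example shows that collecting $2f+1$ reports over time does not suffice under this fault model.

## I. Introduction

Consider a team of unmanned aerial vehicles that repeat fixed patrol routes. Some vehicles can sense which hypothesis is true. The others depend on reports from vehicles that pass within communication range. An unknown subset of the team is compromised (bad), and the only guarantee is that a non-compromised (good) vehicle never has more than $f$ bad neighbors at one time.

Wu et al. [1] give two algorithms for this model. The synchronous algorithm (SDHT) uses shared beliefs when $2f+1$ informed neighbors are present at once. Since such meetings may be rare, the asynchronous algorithm (ADHT) accumulates $2f+1$ reports from smaller meetings. This raises the question of how small the meetings can be if the routes and the algorithm are both chosen optimally.

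The fault bound applies to each meeting separately, so an agent that attends many small meetings may hear from many bad agents. On the other hand, the same bad set must respect the bound in every meeting, and overlapping meetings restrict where it can lie. This paper quantifies the balance between these two effects.

**Related work.** Byzantine-resilient hypothesis testing on fixed networks is studied in [2], [3]. Our belief update builds on the minimum rule of [2]. A fault bound imposed at each time step also appears in resilient consensus [4]. For broadcast with locally bounded faults, the obstruction is a cut formed by two admissible bad sets [5], [6]. Solvability conditions for dynamic networks are given in [7], [8], [9]. These works ask whether a given network suffices. To our knowledge, they do not address the tradeoff between neighborhood size and period.

Our proofs connect that tradeoff to hypergraph two-coloring. We use the simulation method of [10], the random hypergraphs of Erdős [11], the local lemma [12], and the Hadamard discrepancy argument [13]. For short periods, we use the recent solution of the Komlós problem by Guo, Fang, and Lu [14], its simplification by Karingula and Lovett [15], and the Fisher information estimate of Smirnov and Vershynin [16].

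Under the assumptions of Section II, the paper makes three contributions.

First, for two-way schedules of period $2\le p\le2^f$, the threshold $2f+1$ can be lowered by order $\sqrt{f\log p}$ and no more (Theorems 1 and 2). Thus two alternating graphs already save order $\sqrt f$ neighbors, while saving a constant fraction takes an exponential period.

Second, we determine the shortest period for every neighborhood size from $f+1$ to $2f$, up to a polynomial factor (Theorem 3).

Third, equal square ranges in the plane, as in the case study of [1], limit the saving to $O(\sqrt p\log^3 f)$. Without a speed limit, order $\sqrt p$ is attainable for periods between order $\log f$ and $f$ (Theorem 4).

The upper bounds are existence results, and we do not optimize their constants.

## II. Preliminaries and Modeling Framework

Let $\mathcal N$ be a finite set of agents. Agent $i$ follows a given path $(q_{i,t})$ in a finite state set $Q$. At time $t\ge1$ it hears a set $\mathcal N_{i,t}$ of *other* agents.

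We call the resulting sequence of graphs the *schedule*. Its *width* is $\max_{i,t}|\mathcal N_{i,t}|$. It is *two-way* if $j\in\mathcal N_{i,t}$ implies $i\in\mathcal N_{j,t}$. As in [1], communication ranges may be arbitrary functions of the state, so every periodic schedule can occur. Section VI restricts the geometry.

### A. Hypotheses and Source Agents

The true hypothesis $\theta^*$ belongs to a finite set $\Theta$. At time $t$, agent $i$ draws an observation from a distribution $l_i(\cdot\mid\theta^*,q_{i,t})$ on a finite set. Observations are independent across agents and times. As in [2], all likelihoods are positive.

**Definition 1 (Source agent).** Agent $i$ belongs to $S(\theta,\theta')$ if $l_i(\cdot\mid\theta,q_{i,t})\ne l_i(\cdot\mid\theta',q_{i,t})$ for infinitely many $t$.

### B. Bad Agents and Algorithms

Fix an integer $f\ge1$. A set $F\subseteq\mathcal N$ is *admissible* if
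$$|F\cap\mathcal N_{i,t}|\le f\qquad\text{for all } i\notin F\text{ and all }t.\tag{1}$$
The bad set is fixed over time, and any admissible set may occur with any hypothesis. Bad agents know $\theta^*$ and the algorithm, see all messages, and send arbitrary messages. They do not change the schedule. There are no signatures or shared secret keys.

An algorithm may use randomness, unlimited memory, and messages of any length. It may depend on the whole schedule, all likelihood functions, and the identities of neighbors. Each agent outputs a distribution $b^a_{i,t}$ on $\Theta$, called its actual belief. The algorithm *learns* if $b^a_{i,t}(\theta^*)\to1$ almost surely for every good agent, under every hypothesis, admissible bad set, and attack.

### C. Minimum Width and Minimum Period

**Definition 2.** A schedule *supports learning* if some algorithm learns on it under some observation model in which at least one agent is not a source agent for some pair $\theta\neq\theta'$.

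Among two-way schedules that support learning, let $k^*(f,p)$ be the least width with period at most $p$. Let $p^*(f,k)$ be the least period with width at most $k$.

## III. A Lower Bound for All Algorithms

We start with the pair-cut obstruction of [5], [6], adapted to noisy observations.

**Lemma 1.** Let $\theta\ne\theta'$ and $r\notin S(\theta,\theta')$. If $A=\bigcup_t\mathcal N_{r,t}$ is the disjoint union of two admissible sets $F$ and $F'$, then no algorithm learns.

*Proof.* Let $O=\mathcal N\setminus(A\cup\{r\})$. Form an auxiliary system with one copy of $A\cup\{r\}$ and two copies $O_\theta,O_{\theta'}$ of $O$. Call $F'\cup O_\theta$ the $\theta$ side and $F\cup O_{\theta'}$ the $\theta'$ side.

Every agent runs the algorithm, and each side draws observations under its own hypothesis. A message from $A\cup\{r\}$ reaches every copy of its recipient. A message from an agent of $O$ is taken from the copy on the recipient's side. This is well defined because $r$ never hears $O$.

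Suppose $\theta$ is true and $F$ is bad. The bad agents see all messages of $r$ and $F'$. They can therefore simulate the $\theta'$ side and send the messages it produces for $F$. The good agents then behave as in the auxiliary system, with $r$ observing under $\theta$. Symmetrically, if $\theta'$ is true and $F'$ is bad, the bad agents can reproduce the auxiliary system with $r$ observing under $\theta'$.

These two experiments differ only in the distributions of finitely many observations of $r$. Since likelihoods are positive, they have the same null events. If $b^a_{r,t}(\theta)\to1$ almost surely in the first, the same holds in the second, where $\theta$ is false. ∎

A *split* of a family of sets is a coloring $\chi$ of their elements by $\pm1$ that gives each set at most $f$ elements of each color. For a vector $x$, write $x(e)=\sum_{v\in e}x_v$.

**Lemma 2.** If the family $\{\mathcal N_{i,t}\}_{i,t}$ has a split, then the schedule does not support learning.

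*Proof.* Every subset of a color class satisfies (1). For any $r$, the two colors therefore divide $A$ as Lemma 1 requires. ∎

**Lemma 3.** Let $k,p\ge1$. Suppose each set of a finite family has at most $k$ elements and each element lies in at most $pk$ sets. Then some coloring satisfies $|\chi(e)|<51\sqrt{k\ln(2p)}$ for every set $e$ of the family.

The proof is in the appendix. The local lemma alone gives $\ln(pk)$ in place of $\ln(2p)$, which is too weak for short periods.

**Theorem 1.** For all $f,p\ge1$,
$$k^*(f,p)>2f-73\sqrt{f\ln(2p)}.$$

*Proof.* Take a two-way schedule of period at most $p$ and width $k\le2f-73\sqrt{f\ln(2p)}$. If $k=0$, every coloring is a split. Otherwise, since links are two-way, each agent lies in at most $pk$ distinct neighborhoods.

Apply Lemma 3. Since $k\le2f$ and $51\sqrt2<73$, each neighborhood has at most $\frac12\big(k+73\sqrt{f\ln(2p)}\big)\le f$ agents of each color. Lemma 2 completes the proof. ∎

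**Remark 1.** The attack corrupts at most $pk$ agents, however large the team is. The proof also covers aperiodic schedules that use at most $p$ distinct graphs.

## IV. Learning With Witness Sets

We now construct schedules that match Theorem 1. Each agent $i$ is given a family $\mathcal W_i$ of nonempty sets of agents, called *witness sets*. It rejects a hypothesis when all members of one witness set have done so, possibly at different times. This combines the minimum rule of [2] with certified propagation [5], [6].

> **Algorithm 1** (agent $i$).
> Start with a uniform local belief $b^l_{i,0}$, the score vector $u_{i,0}=b^l_{i,0}$, and stored reports $y_{i,j}\equiv1$. At each time $t\ge1$:
>
> 1. Send $u_{i,t-1}$. If a neighbor $j$ sends a vector in $[0,1]^\Theta$, store it as $y_{i,j}$.
> 2. Compute $b^l_{i,t}$ from $b^l_{i,t-1}$ and the new observation by Bayes' rule.
> 3. For each $\theta$, set
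> $$u_{i,t}(\theta)=\min\Big\{u_{i,t-1}(\theta),\ b^l_{i,t}(\theta),\ \min_{W\in\mathcal W_i}\max_{j\in W}y_{i,j}(\theta)\Big\}.$$
> The last term is omitted if $\mathcal W_i$ is empty.
> 4. Output $b^a_{i,t}=u_{i,t}/\sum_\theta u_{i,t}(\theta)$.

**Lemma 4.** Suppose every witness set of every good agent contains a good agent. Then the following hold almost surely for each good agent $i$ and each $\theta\ne\theta^*$:

1. $\inf_t u_{i,t}(\theta^*)>0$.
2. If $i\in S(\theta,\theta^*)$, then $u_{i,t}(\theta)\to0$.
3. If some $W\in\mathcal W_i$ consists of good agents $j$ that $i$ hears infinitely often and that satisfy $u_{j,t}(\theta)\to0$, then $u_{i,t}(\theta)\to0$.

*Proof.* For a good agent $i$, the ratio $Z_t(\theta)=b^l_{i,t}(\theta)/b^l_{i,t}(\theta^*)$ is a nonnegative martingale. It converges to a finite limit and is therefore bounded almost surely. Since $1/b^l_{i,t}(\theta^*)=\sum_\theta Z_t(\theta)$, the infimum $\delta$ of $b^l_{i,t}(\theta^*)$ over good agents and times is positive.

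The stored report of a good agent is either $1$ or one of its earlier scores. Induction on $t$ thus gives $u_{i,t}(\theta^*)\ge\delta$, which is claim 1.

At time $t$, the expectation of $\sqrt{Z_t(\theta)}$ is multiplied by
$$\sum_s\sqrt{l_i(s\mid\theta,q_{i,t})\,l_i(s\mid\theta^*,q_{i,t})}\le1.$$
For a source agent, one fixed factor below $1$ occurs infinitely often because $Q$ is finite. Fatou's lemma gives $Z_t(\theta)\to0$, which proves claim 2. Claim 3 follows from step 3. ∎

**Remark 2.** A fixed star with $2f+1$ source agents as leaves supports learning, with all $(f+1)$-sets of leaves as the witness sets of the center. Every set of at most $f$ agents is admissible, so Lemma 1 gives $k^*(f,1)=2f+1$. By Lemma 2, width $f$ never suffices.

Our schedule divides the team into blocks and forces a good majority in each block, although a single neighborhood may have a bad majority.

Fix $k>f$, an even $s\ge2$, and $n=sk$. A *partition* will mean a division of $\{1,\dots,n\}$ into $s$ parts of size $k$, indexed modulo $s$. A set *passes* a partition if it has at most $f$ elements in every part. Let $\rho$ be the probability that a fixed set of size $n/2$ passes a uniformly random partition. We will choose an integer $m\ge1$ such that
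$$2^{n+k}\rho^{\,m(k-f)}\le1.\tag{2}$$

**Lemma 5.** If (2) holds, there are $k$ lists of $m$ partitions each with the following property. For every set $X$ with $|X|\ge n/2$, fewer than $k-f$ of the lists consist entirely of partitions that $X$ passes.

*Proof.* Subsets of passing sets also pass, so it suffices to treat $|X|=n/2$. Choose all partitions independently and uniformly. A given $X$ passes all partitions in $k-f$ given lists with probability $\rho^{m(k-f)}$. There are fewer than $2^{n+k}$ choices of $X$ and the lists, so the union bound is less than $1$. ∎

Let $B$ and $B'$ be disjoint blocks of $n$ agents, and identify $B$ with $\{1,\dots,n\}$. An *inspection* of $B$ by $B'$ is defined as follows. Divide $B'$ into $k$ groups of $s$ agents, and give each group one list from Lemma 5. The steps are indexed by $a\in\{1,\dots,m\}$ and $\tau\in\mathbb Z_s$. In step $(a,\tau)$, member $c\in\mathbb Z_s$ of each group has two-way links to part $c+\tau$ of the $a$th partition in its list.

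An inspection takes $ms$ steps. In each step, an agent of $B$ is linked to exactly one member of each group. Hence all agents of both blocks have exactly $k$ neighbors.

The *ring schedule* has blocks $B_0,\dots,B_{L-1}$, indexed modulo an even number $L\ge2$. Block $B_{\ell+1}$ inspects $B_\ell$, first for all even $\ell$ in parallel and then for all odd $\ell$. This repeats, giving width $k$ and period at most $2ms$.

The witness sets of an agent in $B_{\ell+1}$ are the subsets of $B_\ell$ of size $n/2$. Thus the last term in step 3 of Algorithm 1 is simply the $(n/2)$th smallest report from $B_\ell$.

**Lemma 6.** Suppose (2) holds and, for every pair $\theta\ne\theta'$, some block is contained in $S(\theta,\theta')$. Then Algorithm 1 learns on the ring schedule.

*Proof.* We use two facts about an inspection of $B$ by $B'$.

(a) *If $B'$ has a good agent, then $B$ has at least $s(k-f)$ good agents.* That agent hears all $s$ parts of a partition, and (1) applies to each part.

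(b) *If $B'$ has at least $s(k-f)$ good agents, then $B$ has fewer than $n/2$ bad agents.* At least $k-f$ groups have a good member. That member hears every part of every partition in its list, so $F\cap B$ passes all of these partitions. Lemma 5 gives $|F\cap B|<n/2$.

We may assume that some agent is good. Applying (a) around the ring, and then (b), shows that every block has a strict good majority. Therefore every witness set contains a good agent, and every agent has a witness set consisting of good agents.

Fix $\theta\ne\theta^*$. By claim 2 of Lemma 4, the scores of $\theta$ tend to zero at the good agents of one block. Claim 3 carries this around the ring. Claim 1 then gives $b^a_{i,t}(\theta^*)\to1$. ∎

**Theorem 2.** Let $2\le p\le2^f$, $d=\lfloor\sqrt{f\log_2p}/5000\rfloor$, and $k=2f+1-d$.

1. If $p\ge4$, then for every even $L\ge2$ there is a two-way schedule on $2kL$ agents, of width $k$ and period at most $p$, on which Algorithm 1 learns whenever $2k$ designated agents are source agents for every pair.
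2. For all $p$ in the stated range, $k^*(f,p)\le k+1$.

Together with Theorem 1, this gives, as $f\to\infty$ and uniformly for $2\le p\le2^f$,
$$k^*(f,p)=2f-\Theta\big(\sqrt{f\log p}\big).$$

*Proof.* Take $s=2$. Since $d\le f/2$, we have $k\ge3f/2$ and hence $k\le3(k-f)$. Condition (2) therefore follows from $\rho^m\le2^{-9}$.

A fixed set of size $k$ has $j$ elements in the first part of a random partition with probability $P_j=\binom kj^2/\binom{2k}k$. It passes for exactly the $d$ values $k-f\le j\le f$. We use the standard estimates
$$\frac{2^{\,k-(2j-k)^2/k}}{\sqrt{2k}}\le\binom kj\le\frac{2^k}{\sqrt k}.$$
The lower one follows from $\binom kj\ge2^{kH(j/k)}/\sqrt{2k}$ and $H(x)\ge4x(1-x)$, where $H$ is the binary entropy. Applying these estimates also to $\binom{2k}k$ yields
$$\frac{2^{-2(2j-k)^2/k}}{\sqrt{2k}}\le P_j\le\frac2{\sqrt k}.\tag{3}$$

If $p<2^{20}$ or $d=0$, then $d\le2^{-10}\sqrt k$. By (3), $\rho\le2d/\sqrt k\le2^{-9}$, so $m=1$ works.

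Otherwise, sum the lower bound in (3) over $f<j\le f+\lceil\sqrt k/4\rceil$. These indices are at most $k$, because $k-f\ge f/2+1$. They satisfy $0\le2j-k\le2d+\sqrt k/2$, so $(2j-k)^2\le8d^2+k/2$. It follows that
$$1-\rho\ge2^{-4-16d^2/k}\ge2^{-4-11d^2/f}\ge\frac1{16\sqrt p}.$$
With $m=\lfloor p/4\rfloor\ge p/8$, we get $\rho^m\le e^{-\sqrt p/128}\le e^{-8}<2^{-9}$.

In both cases the ring has period at most $4m\le p$ when $p\ge4$. Lemma 6 proves claim 1. Giving uninformative observations to all other blocks proves claim 2 for $p\ge4$.

For $p\in\{2,3\}$, repeat a single inspection of $B$ by $B'$ with $m=1$. Add an agent $r$ that is linked alternately to the two halves of $B$. The period is $2$ and the width is $k+1$. Let all agents except $r$ be source agents for every pair, with no witness sets. Let $\mathcal W_r$ consist of the $k$-subsets of $B$.

If $r$ is good, then $B$ has a good agent. That agent hears complementary halves of $B'$ in the two steps, so $B'$ has at least $2(k-f)$ good agents. By fact (b), $B$ has a strict good majority, and Lemma 4 applies. ∎

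**Remark 3.** A longer period helps because it imposes (1) on more neighborhoods. The ring still admits large bad sets. Every set with at most $f$ agents per block is admissible, which for $s=2$ allows about a quarter of the team.

## V. Learning With Long Periods

We next fix the width and ask for the period. For $f+1\le k\le2f$, define
$$\beta=2^{-k}\sum_{j=f+1}^k\binom kj.$$

**Theorem 3.** For $f+1\le k\le2f$,
$$\frac1{6k^2\beta}<p^*(f,k)\le\frac{32k^3}\beta.$$
The upper bound is attained on ring schedules with any even number of blocks.

*Proof.* Color the agents of a two-way schedule of width at most $k$ and period $p$ independently and uniformly. A neighborhood has more than $f$ agents of some color with probability at most $2\beta$. It intersects at most $pk^2-1$ other neighborhoods.

The local lemma [12], [13] states that events of probability at most $x$, each mutually independent of all but at most $D$ others, can all be avoided if $ex(D+1)\le1$. Hence a split exists when $6\beta pk^2\le1$. Lemma 2 gives the lower bound.

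For the upper bound, take $s=2k$ and $n=2k^2$. The quadratic block size follows Erdős [11]. Draw the first part of a random partition one element at a time. Each pattern of membership in a fixed set of size $k^2$ has probability at least
$$\Big(\frac{k^2-k}{2k^2}\Big)^k\ge\frac{2^{-k}}4.$$
Thus $1-\rho\ge\beta/4$. Since $n+k\le5k^2/2$, the choice $m=\lceil7k^2/\beta\rceil$ satisfies (2). Lemma 6 applies with period at most $2ms\le32k^3/\beta$. ∎

**Remark 4.** For the smallest possible width, $p^*(f,f+1)=2^{f+O(\log f)}$. For $k=2f-d$ with $d=o(f)$, Stirling's formula gives $\ln(1/\beta)=(1+o(1))d^2/(4f)+O(\log f)$. Theorem 3 therefore identifies the leading constant:
$$k^*(f,p)=2f-(2+o(1))\sqrt{f\ln p}$$
whenever $\log f=o(\log p)$ and $\log p=o(f)$.

## VI. Learning With Square Communication Ranges

Suppose now that agents occupy cells of $\mathbb Z^2$ and are neighbors exactly when both coordinates differ by at most a fixed integer $R\ge0$. Agents may share a cell, and we impose no speed limit. Let $k^*_{\rm grid}(f,p)$ be the minimum width within this class. The lower bound below remains valid under any speed limit.

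**Theorem 4.** For all $f,p\ge1$,
$$k^*_{\rm grid}(f,p)>2f-272\sqrt p\,\log_2^3(12f).$$
If $\max\{256,4\log_2f\}\le p\le f$, then
$$k^*_{\rm grid}(f,p)\le2f+1-\sqrt p/23.$$

*Proof of the lower bound.* We use [14, Corollary 1.2]: if each element lies in at most $\Delta$ sets of a finite family, some coloring has $|\chi(e)|<3\sqrt{2\pi\Delta}$ on all of them.

Take a schedule of width $k\le2f$, and let $\lambda=\lceil\log_2(2f+1)\rceil+1\le\log_2(12f)$. Tile the plane by squares with $R+1$ cells per side. Agents in one tile are mutual neighbors, so a tile holds at most $2f+1$ agents.

At each time and in each tile, rank the agents by each coordinate, breaking ties arbitrarily. A *basic set* consists of the agents of a tile whose two ranks lie in two given dyadic intervals. Over one period, each agent lies in at most $p\lambda^2$ basic sets. Hence some coloring has imbalance less than $3\lambda\sqrt{2\pi p}$ on every basic set.

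A communication square meets at most nine tiles. Within a tile, it selects an interval of each ranking, and each such interval is a disjoint union of at most $2\lambda$ dyadic intervals. Thus $\mathcal N_{i,t}\cup\{i\}$ is a disjoint union of at most $36\lambda^2$ basic sets, and
$$|\chi(\mathcal N_{i,t})|\le108\lambda^3\sqrt{2\pi p}+1\le272\lambda^3\sqrt p.$$
If $k\le2f-272\lambda^3\sqrt p$, this coloring is a split, and Lemma 2 applies. ∎

*Proof of the upper bound.* Let $h$ be the largest power of two not exceeding $p/4$. Set $d=\lfloor\sqrt h/8\rfloor$ and $k=2f-d$. Then $64\le h\le k$ and $d\ge\sqrt p/23-1$.

Take nested sets $V_0\subset\dots\subset V_J$ with $|V_j|=2^jh$ and $k<|V_J|\le2k$. Index the columns of a Sylvester–Hadamard matrix of order $h$ by $V_0$. Form the following sets:

- for each nonconstant row, its positive positions and its negative positions;
- for each $j<J$, the sets $V_j$ and $V_{j+1}\setminus V_j$;
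- one $k$-subset $A^*$ of $V_J$.

There are $2(h-1)+2J+1\le p/2+2\log_2f\le p$ of them. Pad each set $A$ to size $k$ with the first $k-|A|$ members of a separate pool of $k$ agents.

We claim that the padded family has no split. A split $\chi$ has imbalance at most $2f-k=d$ on each padded set. Listed sets $A,A'$ of equal size have the same padding, so $|\chi(A)-\chi(A')|\le2d$. Orthogonality of the rows gives
$$\chi(V_0)^2\ge h^2-4d^2h\ge\tfrac{15}{16}h^2.$$
After exchanging the colors if necessary, $\chi(V_0)\ge15h/16$. Also $\chi(V_{j+1})\ge2\chi(V_j)-2d$ and $2d\le h/32$. By induction,
$$\chi(V_J)\ge2^J(\chi(V_0)-2d)\ge\tfrac{29}{32}|V_J|.$$
Hence $V_J$ has at most $3k/32$ negative elements. This gives $\chi(A^*)\ge13k/16>d$, a contradiction.

Now add an agent $r$ that shares a cell with each padded set in turn, while all other agents are isolated. The width is $k$ and the period is at most $p$. Let all agents except $r$ be source agents for every pair, with no witness sets. Let $\mathcal W_r$ consist of the $(f+1)$-subsets of the padded sets.

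If $r$ is good, then (1) puts a good agent in every witness set. Coloring the agents as good or bad is not a split, so some padded set has $f+1$ good members. Lemma 4 shows that Algorithm 1 learns. ∎

**Remark 5.** The ring schedule can also be run in this gridworld with its period multiplied by $k$. The $k$ groups inspect one after another, and each member shares a cell with its current part. Lemma 6 uses only the neighborhoods of the inspecting agents, which are unchanged. Thus Theorem 3 holds here with $32k^4/\beta$ as the upper bound.

## VII. Case Study

We illustrate the results with $f=1$ and two hypotheses. There are $M\ge3$ source agents, indexed modulo $M$, and one agent $r$ with uninformative observations. At time $t$, the only links join $r$ to agents $t$ and $t+1$, in both directions. The width is $2=2f$.

### A. Odd $M$

Give $r$ the consecutive pairs as witness sets. If $r$ is good, no consecutive pair is entirely bad. Good and bad agents cannot alternate around an odd cycle, so some consecutive pair is entirely good. By Lemma 4, Algorithm 1 learns.

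SDHT never uses a shared belief at $r$, because $r$ never has three source neighbors at once.

### B. Even $M$

The even-indexed agents form an admissible set, and so do the odd-indexed agents. By Lemma 1, no algorithm learns.

Nevertheless, $r$ hears $2f+1=3$ distinct source agents in every two steps. With uniform priors, the conditions of the ADHT convergence theorem [1, Theorem 2] therefore hold. For $M=4$, this is a five-agent counterexample to that theorem under the stated fault model (1).

The proof in [1] assumes that at most $f$ of the *accumulated* reports come from bad agents. That is a stronger assumption than (1), and our example does not address it.

## VIII. Conclusion

When faults are bounded at each instant, a two-way schedule of period $2\le p\le2^f$ can replace order $\sqrt{f\log p}$ of the $2f+1$ simultaneous neighbors, and no algorithm can do better. The minimum width $f+1$ is reachable at a period of $2^f$, up to a polynomial factor. Planar square ranges reduce the saving for short periods.

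The leading constant for short periods and the logarithmic gap in Theorem 4 remain open. So does the tradeoff under a speed limit, or when the hypothesis itself identifies the bad set.

## Appendix: Proof of Lemma 3

We use the following result [15, Lemma 1.4].

> Let $P$ be a finitely supported distribution on a Euclidean space, with mean $\mu$. Suppose that, for each of the vectors $v_1,\dots,v_n$, the total variation distance between $P$ and its translate by $6v_j$ is at most $1/3$. Then there are signs $\varepsilon_j$ such that $\mu+\sum_j\varepsilon_jv_j$ lies in the convex hull of the support of $P$.

We apply it to the coordinate vectors of $\mathbb R^V$, where $V$ is the ground set of the family. Following [14], [16], we bound the translation distances through Fisher information. Empty sets are discarded.

*The density.* Let $\sigma^2=162$ and $D^2=16\sigma^2k\ln(2p)$, so that $D<51\sqrt{k\ln(2p)}$. Define
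$$w(y)=\begin{cases}1,&|y|\le D/2,\\ \sin^2(\pi y/D),&D/2<|y|<D,\\0,&|y|\ge D.\end{cases}$$
The function $w$ is even and log-concave, and its derivative is Lipschitz. For $U=-\ln w$, we have $U''=0$ on $|y|<D/2$ and $wU''=2\pi^2/D^2$ on $D/2<|y|<D$.

Let $X$ have the even density
$$\varphi(x)\propto\exp\Big(-\frac{\|x\|^2}{2\sigma^2}\Big)\prod_e w(x(e)).$$
It is positive exactly on $K=\{x:|x(e)|<D\text{ for all }e\}$.

*Fisher information.* Fix $v\in V$. The derivative $\partial_v\varphi$ is locally Lipschitz, and the first two derivatives of $\varphi$ are bounded by a polynomial times a Gaussian. Hence $\int\partial_v^2\varphi=0$. Outside $K$, the integrand vanishes almost everywhere. On $K$ it equals $(\partial_v\varphi)^2/\varphi+\varphi\,\partial_v^2\ln\varphi$ almost everywhere. Therefore
$$I_v:=\int_K\frac{(\partial_v\varphi)^2}\varphi=\frac1{\sigma^2}+\sum_{e\ni v}\mathbb E\,U''(X(e)).\tag{4}$$

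Fix a set $e$, and write $x=y\mathbf 1_e/|e|+z$ with $z\perp\mathbf 1_e$. Integrating over $z$ shows that $X(e)$ has density proportional to $w(y)g(y)\psi(y)$. Here $g$ is the centered Gaussian density of variance $\sigma^2|e|$, and
$$\psi(y)=\int \exp\Big(-\frac{\|z\|^2}{2\sigma^2}\Big)\prod_{e'\ne e}w(x(e'))\,dz.$$
Marginals of log-concave functions are log-concave [17]. Thus $\psi$ is even and log-concave, and so it is nonincreasing in $|y|$.

The Gaussian tail satisfies
$$\eta:=\int_{|y|>D/2}g\le\exp\Big(-\frac{D^2}{8\sigma^2k}\Big)=\frac1{4p^2}.$$
Comparing $\psi$ with its value at $D/2$ gives
$$\mathbb E\,U''(X(e))\le\frac{2\pi^2}{D^2}\cdot\frac{\int_{|y|>D/2}g\psi}{\int_{|y|\le D/2}g\psi}\le\frac{2\pi^2}{D^2}\cdot\frac\eta{1-\eta}\le\frac{2\pi^2}{3p^2D^2}.$$
The sum in (4) has at most $pk$ terms, so
$$I_v\le\frac1{162}+\frac{2\pi^2}{7776\ln2}<\frac1{100}.$$
By the Cauchy–Schwarz inequality, translating $X$ by $6$ in coordinate $v$ changes its distribution in total variation by at most
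$$3\int|\partial_v\varphi|\le3\sqrt{I_v}<0.3.$$

*Discretization.* Condition $X$ on a cube centered at the origin, large enough that these distances remain below $1/3$. Then round each coordinate to the nearest multiple of $1/T$, for a positive integer $T$. Rounding commutes with integer translations and cannot increase total variation distance.

The resulting distribution $P$ is finitely supported and symmetric, so its mean is zero. Its support, and hence the convex hull of its support, satisfies $|x(e)|\le D+k/(2T)$ for every $e$. The quoted result places a vector $\chi\in\{\pm1\}^V$ in that convex hull. Taking $T$ large proves the lemma. ∎
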